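\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Bandits with Stochastic Experts: The Optimal Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits in which an agent acts through $N$ stochastic experts and competes with the best of them. Sharma et al.\ showed that regret is bounded in the horizon when all pairwise divergences between experts are at most $M$. Their bound is at least of order $N\Delta+M^4/(\gamma^2\Delta)$, where $\Delta$ is the smallest gap and $\gamma$ is a lower bound on the mean rewards. We prove that the minimax horizon-independent regret is
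\[
\Theta\left(\frac1\Delta\log\binom{N+M}{N}\right),
\]
with universal constants, for all $N,M\ge2$ and $\Delta\le 1/108$. It is logarithmic in $M$ for fixed $N$, logarithmic in $N$ for fixed $M$, and free of $\gamma$. This follows from a finer pair of matching bounds that also describes the transition from logarithmic to constant regret. Our algorithm takes only the expert policies as input, and it tolerates approximate policies. Without any divergence assumption, we also determine the instances on which constant regret is possible, apart from a boundary case.
\end{abstract}

\section{Introduction}

An online platform often holds an inventory of trained recommendation models and must find out, while serving users, which one suits the current traffic. When these models (or experts) are randomized, their recommendations overlap. The feedback on an item proposed by one expert then says something about every other expert that might have proposed it.

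Sharma, Sen, Basu, Shanmugam and Shakkottai \cite{sharma} showed that this leakage of information can stop regret from growing altogether. Their D-UCB algorithm assumes that a divergence between any two of the $N$ experts is at most $M$, and that all mean rewards are at least $\gamma$. With $\Delta$ the gap between the two best experts, the bound in their main theorem is independent of the horizon, and is at least a constant multiple of
\begin{equation}\label{eq:old}
N\Delta+\frac{M^4}{\gamma^2\Delta}\log^2\frac{eM}{\gamma\Delta}.
\end{equation}
They leave open the question of lower bounds, and whether $M$ needs to be finite.

The size of the constant matters. A single item that one model rarely recommends can make $M$ very large. A bound that is polynomial in $M$ then beats the usual $N\log T/\Delta$ only at exponentially long horizons. In this paper we find the optimal order of the constant.

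\subsection{Main contributions}

Our bounds use two quantities, defined in Section~\ref{sec:estimator}, that are both at most $M$. The capacity $S$ is an effective number of experts and never exceeds $N$ or the number of actions. The divergence $D$ measures how well the \emph{best} expert covers the others.

\noindent{\bf 1. The Commit-and-Audit algorithm:} We give an algorithm with no tuning parameters whose regret at every horizon $T$ is
\begin{equation}\label{eq:new}
\mathcal O\left(\frac S\Delta\left[1+\log\frac NS+\log_+\frac{\min\{D,\,T\Delta^2\}}{S}\right]\right),
\end{equation}
where $\log_+x=\max\{0,\log x\}$ (Theorem~\ref{thm:upper}). The divergence enters only through a logarithm. Up to a universal factor, \eqref{eq:new} is never larger than \eqref{eq:old}.

\noindent{\bf 2. A matching lower bound:} The bound \eqref{eq:new} is minimax optimal jointly in $N,S,D,\Delta$ and $T$, in the range $2\le S\le\min\{N,D\}$, $\Delta\le1/108$ and $T\ge S\log(eN/S)/\Delta^2$ (Theorem~\ref{thm:lower}). In the setting of \cite{sharma}, this gives the minimax rate $\Theta(\Delta^{-1}\log\binom{N+M}{N})$ (Corollary~\ref{cor:minimax}).

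\noindent{\bf 3. Infinite divergence:} Assign reward $1$ to everything that the best expert never plays. If that expert remains strictly best, our algorithm has constant regret. If it is strictly overtaken, logarithmic regret is unavoidable (Theorem~\ref{thm:dichotomy}).

\noindent{\bf 4. Empirical experts and episodes:} The bound \eqref{eq:new} still holds when the policies are known only to relative error $\Delta/96$ (Theorem~\ref{thm:empirical}). This yields a guarantee for the episodic problem (Corollary~\ref{cor:episodes}).

\subsection{Related work}

The model and its divergence come from \cite{sen17,sen18}, and the model is also studied under the name of mediator feedback. Metelli et al.\ \cite{metelli} prove constant regret with leading term of order $\sum_{k\ne1}(v_k/\Delta_k)\log(v_k/\Delta_k^2)$, where $v_k-1$ is the largest $\chi^2$-divergence of expert $k$ from another expert. With equal gaps and $v_k=v$, this is $(Nv/\Delta)\log(v/\Delta^2)$, whereas our bound is of order $\Delta^{-1}\log\binom{N+\lceil v\rceil}{N}$. Their lower bound for finite divergence is $\Omega(1/\Delta)$, for two experts. Nair et al.\ \cite{nair} obtain constant regret for causal bandits with a common support. Most recently, Drazkowski et al.\ \cite{drazkowski} showed, for known distributions on a finite set of outcomes, that regret is bounded as soon as the unique best expert has full support. The observation that coverage by the best expert suffices is theirs. To our knowledge, the optimal order of the constant has not been determined before.

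Among horizon-dependent results, Eldowa et al.\ \cite{eldowa} introduced the $\chi^2$-capacity, which is $S-1$ in our notation, and proved a bound of order $(S-1)\log T\log(NT)/\Delta$. Dann et al.\ \cite{dann} obtain $|\calv|\log N\log T/\Delta$ with $|\calv|$ actions. Like \cite{drazkowski}, both works also handle adversarial rewards, which we do not. Liu et al.\ \cite{liu} obtain $d\log(NT)/\Delta$, where $d\ge S$ is the rank of the known matrix of outcome distributions. The gap-free rate $\sqrt{ST\log(eN/S)}$ is due to Cesa-Bianchi et al.\ \cite{cesa}, building on \cite{kale}. Related gap-free lower bounds are in \cite{cesa,chase}.

The closest precedent for a logarithmic dependence on the amount of leakage is Degenne et al.\ \cite{degenne}. For independent arms with free observations arriving at rate $\varepsilon$, they show that the regret scales as $\sum_k\log(1/\varepsilon)/\Delta_k$. We borrow two of their ideas: screening with free samples over doubly exponential periods, and proving a lower bound at an intermediate horizon. The contrast between bounded and logarithmic regret in structured bandits goes back to \cite{graves,munos}.

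Several other components are known. Our estimator is a form of implicit exploration \cite{neu}, close to the harmonic weights of \cite{russo}. Our exploration routine is the Tsallis-entropy method of \cite{kale,cesa}, and doubling a guess of the capacity appears in \cite{cesa}. Testing one candidate against the rest is used in \cite{karnin,dann}, and checking a presumed regret bound online is used in \cite{cutkosky}. Our hard experts imitate Erd\H{o}s--R\'enyi side observations \cite{kocak}. What is new is a way of combining these tools in which the logarithms in \eqref{eq:new} add rather than multiply, with no other loss, together with the lower bound showing that this is optimal.

\section{Problem Setting}

There are $N\ge2$ experts. Expert $k$ is a known conditional distribution $\pi_k(\cdot|x)$ on a finite action set $\calv$, given a context $x$ in a measurable space $\calx$. In round $t$, a context $X_t\sim p$ is drawn independently of the past. The agent picks an expert $k_t$, observes $V_t\sim\pi_{k_t}(\cdot|X_t)$, and earns $Y_t\sim q(\cdot|X_t,V_t)$, with $Y_t\in[0,1]$. Both $p$ and $q$ are unknown.

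Write $\EE_k$ for expectation over one round played with expert $k$, and let $\mu_k=\EE_k[Y]$. It is convenient to use the losses $\ell=1-Y$ and $L_k=1-\mu_k$. For the analysis, order the experts so that $\mu_1\ge\mu_2\ge\dots\ge\mu_N$, and put $\Delta_k=\mu_1-\mu_k$ and $\Delta=\Delta_2$. As in \cite{sharma}, the gap-dependent results assume $\Delta>0$.

\noindent{\bf Regret:} The regret after $T$ rounds is $R(T)=\EE\sum_{t\le T}\Delta_{k_t}$.

For a distribution $w$ on $[N]$, let $\pi_w=\sum_kw_k\pi_k$ and $\EE_w=\sum_kw_k\EE_k$. The importance ratios are $r_{kw}=\pi_k(V|X)/\pi_w(V|X)$ and $r_{kj}=\pi_k(V|X)/\pi_j(V|X)$, where a positive number divided by zero is $+\infty$. The letters $C$ and $c_0$ denote positive universal constants that may change from line to line.

\section{Softly Clipped Importance Sampling Estimator}\label{sec:estimator}

The divergence of \cite{sen17,sharma} is $M_{ij}=1+\log(1+D_{f_1}(\pi_i\|\pi_j))$, where $D_{f_1}$ is the conditional $f$-divergence with $f_1(x)=xe^{x-1}-1$. Equivalently, $M_{ij}=\log\EE_i[e^{r_{ij}}]$. We let $M\in[1,\infty]$ be any upper bound on all the $M_{ij}$.

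\begin{definition}
The capacity (one plus that of \cite{eldowa}) and the divergence from the best expert are
\[
S=\sup_w\sum_{k:\,w_k>0}w_k\,\EE_k[r_{kw}],\qquad D=\max_k\EE_k[r_{k1}].
\]
\end{definition}

For a clipping level $\lambda>0$, let $\phi_\lambda(r)=r/(1+r/\lambda)$. Suppose that $k_t$ is drawn from a distribution $w_t$ that depends only on earlier rounds. We estimate the loss and the cumulative loss of expert $k$ by
\begin{equation}\label{eq:est}
\hat\ell_{k,t}=\ell_t\,\phi_\lambda\!\left(\frac{\pi_k(V_t|X_t)}{\pi_{w_t}(V_t|X_t)}\right),\qquad \hat L_k(t)=\sum_{l\le t}\hat\ell_{k,l}.
\end{equation}
While the best expert is being played, $\hat\ell_{k,t}$ has mean $L_k(\lambda):=\EE_1[\ell\,\phi_\lambda(r_{k1})]$.

\begin{theorem}\label{thm:conc}
For every $k$ and $z>0$, we have $\PP(\exists t:\hat L_k(t)\ge tL_k+z)\le e^{-z/\lambda}$. If expert $1$ is played in rounds $1,\dots,m$, then also $\PP(\hat L_k(m)\le mL_k(\lambda/2)-z)\le e^{-z/\lambda}$.
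\end{theorem}

\noindent{\bf Intuition:} Clipping can only make an expert look better, so the first inequality needs no assumption on divergences. The second says when samples from the best expert suffice to discard a rival. The next quantity measures the clipping level and accuracy that this requires.

\begin{definition}
For $\Delta>0$, with $\inf\emptyset=\infty$, the coverage index is
\[
\kappa=\inf\left\{g\ge1:\ L_k(gS/\Delta)\ge L_1+\Delta/g\ \text{ for all }k\ne1\right\}.
\]
The optimistic mean of expert $k$ is $\bar\mu_k=1-\EE_k[\ell\,\mathbf 1\{\pi_1(V|X)>0\}]$.
\end{definition}

\begin{proposition}\label{prop:compare}
(a) $1\le S\le\min\{N,\,M,\,\EE\sum_v\max_k\pi_k(v|X)\}$ and $D\le M$. In particular, $S\le|\calv|$.\\
(b) $\kappa\le4\max\{1,D/S\}$.\\
(c) $\kappa<\infty$ if and only if $\bar\mu_k<\mu_1$ for all $k\neq1$.
\end{proposition}

\section{The Commit-and-Audit Algorithm}\label{sec:alg}

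The algorithm keeps a guess $h$ of the capacity and a guess $\epsilon$ of the gap. All exploration is done by the routine \textsc{Probe} (Algorithm~\ref{alg:probe}). It runs a regret minimizer on a set $A$ of experts, with confidence parameter $u$, and compares the observed losses with a benchmark $b$. Each call starts with a fresh clock and fresh estimates.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Set $a=\min\{h,|A|\}$, $\lambda=16a/\epsilon$, $n=192au/\epsilon^2$ and $\beta=1/u$.
\STATE Set $\psi(w)=-\frac{\lambda a^{-\beta}}{\beta(1-\beta)}\sum_{k\in A}w_k^{1-\beta}$.
\FOR{$t=1,\dots,n$}
\STATE Let $w_t$ minimize $\sum_{k\in A}w_k\hat L_k(t-1)+\psi(w)$ over distributions $w$ on $A$.
\STATE Play $k_t\sim w_t$ and update $\hat L_k(t)$ for $k\in A$ by \eqref{eq:est}.
\STATE If $\sum_{l\le t}\ell_l>\min_{k\in A}\hat L_k(t)+n\epsilon$, return \textsc{abort}.
\STATE If $\sum_{l\le t}\ell_l>tb+3n\epsilon$, return \textsc{cleared}.
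\ENDFOR
\STATE Return \textsc{open}.
\end{algorithmic}
\caption{\textsc{Probe}$(A,u,b)$, under the current guesses $h$ and $\epsilon$}\label{alg:probe}
\end{algorithm}

The outcome \textsc{abort} indicates that $h$ is too small. The outcome \textsc{cleared} indicates that every expert in $A$ has loss above $b-\epsilon$. Algorithm~\ref{alg:main} selects a candidate and commits to it for rapidly growing periods. After each period, it audits only those rivals that the candidate's own samples failed to discard.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\FOR{epochs $h=1,2,4,\dots$}
\STATE Set $u_0=\lceil2+\log_+(N/h)\rceil$. Whenever a probe returns \textsc{abort}, start the next epoch.
\FOR{stages $j=0,1,2,\dots$, with $\epsilon=2^{-j}$}
\STATE {\bf Select:} Run \textsc{Probe}$([N],u_0,1)$. Let $c$ be the expert played in a uniformly random round of it.
\FOR{cycles $i=0,1,2,\dots$}
\STATE Set $u_i=2^iu_0$, $g_i=2^{u_i-u_0}$, $\sigma_i=\epsilon/g_i$, $\lambda_i=h/\sigma_i$ and $m_i=12hu_i/\sigma_i^2$.
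\STATE {\bf Commit:} Play $c$ for $m_i$ rounds. From these rounds alone, compute the average loss $b_i$ and the estimates $\hat L_k(m_i)$ at clipping level $\lambda_i$.
\STATE Let $A_i=\{k\ne c:\hat L_k(m_i)/m_i<b_i+2\sigma_i\}$.
\STATE {\bf Audit:} If $A_i\neq\emptyset$, run \textsc{Probe}$(A_i,u_i,b_i)$. If it returns \textsc{open}, start the next stage.
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Commit-and-Audit}\label{alg:main}
\end{algorithm}

\subsection{Regret of Commit-and-Audit}\label{sec:regret}

Consider an epoch with $h\approx S$. The analysis rests on three facts, which Appendix~\ref{app:upper} makes precise.
\begin{enumerate}
\item A wrong candidate survives cycle $i$ with probability $\mathcal O(e^{-12u_i})$. This pays for the longer commitment that follows.
\item When the candidate is the best expert, audit $i$ costs $\mathcal O(hu_i/\epsilon)$, however bad the audited experts are. At $\epsilon\approx\Delta$, the set $A_i$ is nearly empty once $g_i$ exceeds a multiple of $\kappa$. This happens when $u_i\approx u_0+\log\kappa$.
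\item Once $\epsilon\le\Delta/32$, a stage is followed by another with probability at most $1/8$. No union bound over scales is needed, so no $\log\log(1/\Delta)$ factor arises.
\end{enumerate}
These lead to our main result.

\begin{theorem}\label{thm:upper}
On every instance with $\Delta>0$, and for every $T$, Algorithm~\ref{alg:main} satisfies
\[
R(T)\le C\,\frac S\Delta\left(1+\log\frac NS+\log_+\min\left\{\kappa,\frac{T\Delta^2}{S}\right\}\right).
\]
In particular, \eqref{eq:new} holds. On every instance, including those with $\Delta=0$, it also satisfies $R(T)\le C\sqrt{ST\log(eN/S)}$.
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

Every term in \eqref{eq:new} is necessary. This is so even with one context and bounded importance ratios, and even for an agent that knows all the parameters.

\begin{theorem}\label{thm:lower}
Let $2\le s\le\min\{N,M\}$, $M<\infty$ and $0<\Delta\le1/108$. There are $N$ experts on a single context, with $S\le s$ and $\pi_i\le M\pi_j$ for all $i,j$, and a finite family of Bernoulli reward distributions, with the following properties. Each member of the family has all means at least $1/2$ and gap at least $\Delta$. For every algorithm and every $T\ge s\log(eN/s)/\Delta^2$, some member has
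\[
R(T)\ge c_0\,\frac s\Delta\left(1+\log\frac Ns+\log\frac{\min\{M,T\Delta^2\}}{s}\right).
\]
\end{theorem}

The condition $\pi_i\le M\pi_j$ implies $M_{ij}\le M$ and $D\le M$. The two theorems therefore settle the problem of \cite{sharma} up to universal constants.

\begin{corollary}\label{cor:minimax}
Let $N,M\ge2$ be integers and $0<\Delta\le1/108$. Let $\mathcal I$ be the class of instances with $N$ experts, $\max_{i,j}M_{ij}\le M$ and gap at least $\Delta$. Then
\[
\frac{c_0}\Delta\log\binom{N+M}N\ \le\ \inf_{\rm algorithms}\ \sup_{\mathcal I}\ \sup_TR(T)\ \le\ \frac C\Delta\log\binom{N+M}N .
\]
Algorithm~\ref{alg:main} attains the upper bound, for all $\Delta\in(0,1]$. The same statements hold with $M_{ij}$ replaced by $\EE_i[r_{ij}]$.
\end{corollary}

\noindent{\bf Remarks: 1. Comparison with D-UCB:} We have $\log\binom{N+M}N\le M+M\log(1+N/M)$ and $1+N/M\le\Delta^{-2}(1+N\Delta^2/M)$. Our bound is thus at most $C(N\Delta+(M/\Delta)\log(e/\Delta))$, which is at most a constant multiple of \eqref{eq:old}. For two experts, it replaces $M^4/(\gamma^2\Delta)$ and the accompanying logarithms by $(\log M)/\Delta$.

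\noindent{\bf 2. Computation:} The algorithm stores $\mathcal O(N)$ numbers and never revisits a sample. It evaluates the policies only at the observed pair $(X_t,V_t)$ and computes no divergences.

\subsection{Infinite Divergence}\label{sec:infinite}

The index $\kappa$ can be finite even if the best expert never plays some actions that its rivals use. The resulting condition for constant regret is sharp, except for the case of equality.

\begin{theorem}\label{thm:dichotomy}
Fix an instance with $\Delta>0$.\\
(a) If $\bar\mu_k<\mu_1$ for all $k\ne1$, then Algorithm~\ref{alg:main} has $\sup_TR(T)<\infty$.\\
(b) Suppose $\bar\mu_k>\mu_1$ for some $k$. Consider any algorithm that, for some $\omega<1$, has regret $\mathcal O(T^\omega)$ under each reward distribution. On the given instance, it has $\liminf_TR(T)/\log T>0$.
\end{theorem}

\section{Empirical Experts}\label{sec:empirical}

Suppose the agent can play the true experts but knows only approximate conditional distributions $\hat\pi_k$. It then uses $\hat\pi$ in place of $\pi$ in \eqref{eq:est} and changes nothing else. Unlike ED-UCB of \cite{sharma}, it is given neither the size of the error nor lower bounds on the probabilities of contexts and actions.

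\begin{theorem}\label{thm:empirical}
Let $\Delta>0$, and suppose $|\hat\pi_k(v|x)-\pi_k(v|x)|\le\frac\Delta{96}\pi_k(v|x)$ for all $k,x,v$. Then Algorithm~\ref{alg:main} run with $\hat\pi$ satisfies \eqref{eq:new}, with $S$, $D$ and $\Delta$ those of the true experts.
\end{theorem}

\section{Extending to Episodes}\label{sec:episodes}

In the episodic model of \cite{sharma}, there are $E$ episodes of $T$ rounds. The distributions $p$ and $q$ change between episodes, at known times. The experts stay fixed and are estimated offline. The regret in each episode is measured against the best expert of that episode.

\begin{corollary}\label{cor:episodes}
Let $\calx$ be finite and $\pi_k(v|x)\ge p_V>0$ for all $k,x,v$. Suppose every episode has gap at least $\Delta$ and divergences at most an integer $M\ge2$. Let $\hat\pi_k(\cdot|x)$ be the empirical distribution of at least $3\cdot96^2\log(2N|\calx||\calv|ET)/(p_V\Delta^2)$ offline samples. Restarting Algorithm~\ref{alg:main} in every episode gives total regret at most $1+C\frac E\Delta\log\binom{N+M}N$.
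\end{corollary}

\section{Discussions}

\noindent{\bf Why the divergence costs only a logarithm:} Samples from the best expert can take about $D/\Delta^2$ rounds to separate it from its rivals. An agent that waits for them risks regret $D/\Delta$. Our agent explores as in an ordinary bandit problem until that time and then stops. In effect, its horizon is $\min\{T,D/\Delta^2\}$.

\noindent{\bf Scope of optimality:} Our results are minimax, and we have not optimized the numerical constants. On particular instances, bounds that use all the gaps \cite{metelli,drazkowski}, or that shrink as $S\to1$ \cite{eldowa}, can be smaller. Theorem~\ref{thm:lower} uses $2^N$ actions, so it does not address optimality in terms of $|\calv|$.

\noindent{\bf Open cases:} With several best experts, we prove only the gap-free bound. Theorem~\ref{thm:dichotomy} does not cover the boundary $\max_{k\ne1}\bar\mu_k=\mu_1$.

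\begin{thebibliography}{99}\small
\bibitem{cesa} N.~Cesa-Bianchi, K.~Eldowa, E.~Esposito and J.~Olkhovskaya. Improved regret bounds for bandits with expert advice. arXiv:2406.16802.
\bibitem{chase} Z.~Chase, S.~Ito and I.~Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
\bibitem{cutkosky} A.~Cutkosky, A.~Das and M.~Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115.
\bibitem{dann} C.~Dann, C.-Y.~Wei and J.~Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
\bibitem{degenne} R.~Degenne, E.~Garcelon and V.~Perchet. Bandits with side observations: Bounded vs.\ logarithmic regret. UAI, 2018.
\bibitem{drazkowski} H.~Drazkowski, W.-C.~Lee, F.~Orabona and Y.~Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.
\bibitem{eldowa} K.~Eldowa, N.~Cesa-Bianchi, A.~M.~Metelli and M.~Restelli. Information capacity regret bounds for bandits with mediator feedback. JMLR 25(353), 2024.
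\bibitem{garivier} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. Mathematics of Operations Research 44(2), 2019.
\bibitem{graves} T.~L.~Graves and T.~L.~Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM Journal on Control and Optimization 35(3), 1997.
\bibitem{kale} S.~Kale. Multiarmed bandits with limited expert advice. COLT, 2014.
\bibitem{karnin} Z.~Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
\bibitem{kocak} T.~Koc\'ak, G.~Neu and M.~Valko. Online learning with Erd\H{o}s--R\'enyi side-observation graphs. UAI, 2016.
\bibitem{munos} T.~Lattimore and R.~Munos. Bounded regret for finite-armed structured bandits. NeurIPS, 2014.
\bibitem{book} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{liu} Z.~Liu, I.~Attias and D.~M.~Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. ICML, 2024.
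\bibitem{metelli} A.~M.~Metelli, M.~Papini, P.~D'Oro and M.~Restelli. Policy optimization as online learning with mediator feedback. AAAI, 2021.
\bibitem{russo} A.~M.~Metelli, A.~Russo and M.~Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. NeurIPS, 2021.
\bibitem{nair} V.~Nair, V.~Patil and G.~Sinha. Budgeted and non-budgeted causal bandits. AISTATS, 2021.
\bibitem{neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\bibitem{sen17} R.~Sen, K.~Shanmugam, A.~G.~Dimakis and S.~Shakkottai. Identifying best interventions through online importance sampling. ICML, 2017.
\bibitem{sen18} R.~Sen, K.~Shanmugam and S.~Shakkottai. Contextual bandits with stochastic experts. AISTATS, 2018.
\bibitem{sharma} N.~Sharma, R.~Sen, S.~Basu, K.~Shanmugam and S.~Shakkottai. Bandits with stochastic experts: Constant regret, empirical experts and episodes. arXiv:2107.03263.
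\end{thebibliography}

\appendix
\section*{Appendix}

We treat exact and empirical experts together. In Appendices~\ref{app:conc} and~\ref{app:upper}, we fix $\xi\in[0,\Delta/32]$ and assume that \eqref{eq:est} is computed from conditional distributions with $|\hat\pi_k-\pi_k|\le\xi\pi_k/3$. Exact experts correspond to $\xi=0$, and Theorem~\ref{thm:empirical} to $\xi=\Delta/32$. The computed ratios $\hat r_{kw}=\hat\pi_k/\hat\pi_w$ satisfy, wherever $\pi_w>0$,
\begin{equation}\label{eq:ratio}
(1-\xi)r_{kw}\le\hat r_{kw}\le(1+\xi)r_{kw},\qquad\sum_kw_k\hat r_{kw}=1.
\end{equation}
For $\Delta>0$, define
\[
\kappa_\xi=\inf\{g\ge1:L_k(gS/\Delta)\ge L_1+\xi+\Delta/g\ \text{ for all }k\ne1\},
\]
so that $\kappa_0=\kappa$. Since $L_k(\cdot)$ is continuous, the infimum is attained when it is finite. We write $\EE^t$ for expectation given everything before round $t$.

\section{Useful Concentrations}\label{app:conc}

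We use two standard inequalities (see \cite{book}). Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$. The Azuma--Hoeffding inequality says that for adapted $Z_t\in[0,1]$, each of the events $\pm\sum_{t\le n}(Z_t-\EE^tZ_t)\ge ny$ has probability at most $e^{-2ny^2}$.

The next lemma, with $\xi=0$, is Theorem~\ref{thm:conc}. Part (a) follows the argument of \cite{neu}.

\begin{lemma}\label{lem:conc}
Let $k\in[N]$ and $z>0$.\\
(a) $\EE^t\hat\ell_{k,t}\le L_k+\xi$, and $\PP(\exists t:\hat L_k(t)\ge t(L_k+\xi)+z)\le e^{-z/\lambda}$.\\
(b) If expert $1$ is played in rounds $1,\dots,m$, then $\PP(\hat L_k(m)\le m(L_k(\lambda/2)-\xi)-z)\le e^{-z/\lambda}$.
\end{lemma}

\begin{proof}
Fix a round, drop the indices, and put $x=\hat r/\lambda$. Then $\hat\ell/\lambda=\ell x/(1+x)$.

(a) We have $\EE_w[\ell\,r_{kw}]=\EE_k[\ell\,\mathbf 1\{\pi_w>0\}]\le L_k$. By \eqref{eq:ratio}, $\EE^t\hat\ell\le\EE^t[\ell\hat r]\le L_k+\xi$. Moreover,
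\[
\frac{\hat\ell}\lambda\le\frac{\ell x}{1+\ell x}\le\log(1+\ell x),
\]
so $\EE^te^{\hat\ell/\lambda}\le e^{(L_k+\xi)/\lambda}$. Apply Ville's inequality to $\exp\big((\hat L_k(t)-t(L_k+\xi))/\lambda\big)$.

(b) Use $e^{-y}\le1-y+y^2/2$ for $y\ge0$, together with $\ell^2\le\ell$ and $(2+x)(1+2x)\ge2(1+x)^2$. This gives
\[
e^{-\hat\ell/\lambda}\le1-\ell\,\frac{x(2+x)}{2(1+x)^2}\le1-\frac{\ell x}{1+2x}=1-\frac{\ell\,\phi_{\lambda/2}(\hat r)}\lambda .
\]
The function $\phi_{\lambda/2}$ is increasing, concave and zero at zero, so $\phi_{\lambda/2}(\hat r)\ge(1-\xi)\phi_{\lambda/2}(r)$. Since $L_k(\lambda/2)\le1$, we get $\EE e^{-\hat\ell/\lambda}\le\exp(-(L_k(\lambda/2)-\xi)/\lambda)$. The rounds are independent, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
(a) A point mass $w$ gives $S\ge1$, and $w_kr_{kw}\le1$ gives $S\le N$. Next, summing over actions with $\pi_w(v|X)>0$,
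\[
\sum_kw_k\EE_k[r_{kw}]=\EE\sum_v\frac{\sum_kw_k\pi_k(v|X)^2}{\pi_w(v|X)}\le\EE\sum_v\max_k\pi_k(v|X).
\]
Jensen's inequality gives $\EE_i[r_{ij}]\le M_{ij}$, and convexity of $1/x$ gives $r_{kw}\le\sum_jw_jr_{kj}$. Hence
\begin{equation}\label{eq:SD}
\max\{S,D\}\le\max_{i,j}\EE_i[r_{ij}]\le M.
\end{equation}

(b) Assume $D<\infty$. Then $L_k=\EE_1[\ell\,r_{k1}]$ and $\EE_1[r_{k1}^2]\le D$. Since $r-\phi_\lambda(r)\le r^2/\lambda$, we have $L_k(\lambda)\ge L_k-D/\lambda$. For $g=4\max\{1,D/S\}$ and $k\neq1$, this yields $L_k(gS/\Delta)\ge L_1+3\Delta/4\ge L_1+\xi+\Delta/g$. Thus
\begin{equation}\label{eq:kappa}
\kappa_\xi\le4\max\{1,D/S\}.
\end{equation}

(c) By monotone convergence, $L_k(\lambda)$ increases to $1-\bar\mu_k$ as $\lambda\to\infty$. The inequalities defining $\kappa$ therefore hold for some $g$ exactly when $1-\bar\mu_k>L_1$ for all $k\ne1$.
\end{proof}

\section{Proofs of Results in Sections~\ref{sec:regret} and~\ref{sec:empirical}}\label{app:upper}

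The \emph{cost} of a set of rounds is the expectation of the sum of $\Delta_{k_t}$ over those rounds. Statements about a probe, cycle, stage or epoch are conditional on the history at its start. The algorithm picks $k_t$ without looking at $X_t$, so
\begin{equation}\label{eq:mean}
\EE^t\ell_t=L_1+\EE^t\Delta_{k_t}.
\end{equation}

\subsection{A single probe}

\begin{lemma}\label{lem:probe}
Consider \textsc{Probe}$(A,u,b)$ with $u\ge2+\log_+(N/h)$ and $b\in[0,1]$.
\begin{enumerate}
\item[(a)] If $1\in A$, its cost is at most $n(2\epsilon+\xi)$.
\item[(b)] Its cost is always at most $4n\epsilon+n(b-L_1)_+$.
\item[(c)] If $b\ge L_k+\xi-\epsilon$ for some $k\in A$, then $\PP(\textsc{cleared})\le e^{-12u}$.
\item[(d)] If $L_k\ge b+4\epsilon$ for all $k\in A$, then $\PP(\textsc{open})\le e^{-12u}$.
\item[(e)] If $h\ge S$, then $\PP(\textsc{abort})\le e^{-48u/\epsilon}$.
\end{enumerate}
\end{lemma}

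Only part (e) needs the guess $h$ to be large enough.

\begin{proof}
Let $\tau\le n$ be the number of rounds played, which is a stopping time. Note that $n\epsilon=12u\lambda\ge1$, and that neither stopping condition holds at time $\tau-1$.

(a) We have $\sum_{t\le\tau}\ell_t\le\hat L_1(\tau-1)+n\epsilon+1\le\hat L_1(\tau)+2n\epsilon$. By \eqref{eq:mean} and Lemma~\ref{lem:conc}(a), $\EE^t[\ell_t-\hat\ell_{1,t}]\ge\EE^t\Delta_{k_t}-\xi$. The claim follows by optional stopping.

(b) We have $\sum_{t\le\tau}(\ell_t-b)\le3n\epsilon+1$. Hence $\sum_{t\le\tau}(\ell_t-L_1)\le4n\epsilon+n(b-L_1)_+$. Apply \eqref{eq:mean} and optional stopping.

(c) If the outcome is \textsc{cleared}, the abort condition fails at time $\tau$. Therefore
\[
\hat L_k(\tau)\ge\sum_{t\le\tau}\ell_t-n\epsilon>\tau b+2n\epsilon\ge\tau(L_k+\xi)+n\epsilon .
\]
By Lemma~\ref{lem:conc}(a), this has probability at most $e^{-n\epsilon/\lambda}=e^{-12u}$.

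For (d) and (e), imagine that the sampling rule is continued for all $n$ rounds.

(d) The outcome \textsc{open} requires $\sum_{t\le n}\ell_t\le n(b+3\epsilon)$, while $\EE^t\ell_t\ge b+4\epsilon$ for all $t$. By Azuma--Hoeffding, this has probability at most $e^{-2n\epsilon^2}\le e^{-12u}$.

(e) Define
\[
F_t(w)=\sum_{k\in A}w_k\hat L_k(t)+\psi(w),\qquad\Phi_t=\min_wF_t(w),\qquad\zeta_t=\ell_t-(\Phi_t-\Phi_{t-1}).
\]
Since $\psi\le0$, we have $\Phi_t\le\min_k\hat L_k(t)$. Since $\beta\le1/2$ and $\log(|A|/a)\le u$,
\[
-\Phi_0=\frac{\lambda(|A|/a)^\beta}{\beta(1-\beta)}\le2eu\lambda\le\frac{n\epsilon}2 .
\]
Also $0\le\Phi_t-\Phi_{t-1}\le\sum_kw_{t,k}\hat\ell_{k,t}\le\ell_t$, where the last step uses \eqref{eq:ratio}. So $\zeta_t\in[0,1]$, and an abort implies $\sum_{t\le n}\zeta_t>n\epsilon/2$.

We now bound $\EE^t\zeta_t$. Write $w=w_t$, $\hat r_k=\hat r_{kw}$ and $\hat\ell_k=\hat\ell_{k,t}$. The slope of $\psi$ is infinite at the boundary, so $w_k>0$ for all $k\in A$. Hence $F_{t-1}(w')-\Phi_{t-1}$ equals the Bregman divergence of $\psi$ between $w'$ and $w$. This divergence is a sum of nonnegative coordinate terms. The second derivative of $\psi$ in coordinate $k$ is at least $\lambda a^{-\beta}w_k^{-1-\beta}$ on $(0,w_k]$. So the $k$-th term is at least $\frac12\lambda a^{-\beta}w_k^{-1-\beta}y_k^2$, where $y_k=(w_k-w'_k)_+$. As $w_k'\hat\ell_k\ge(w_k-y_k)\hat\ell_k$, minimizing over each $y_k$ gives
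\[
\Phi_t-\Phi_{t-1}\ge\sum_kw_k\hat\ell_k-\frac{a^\beta}{2\lambda}\sum_kw_k^{1+\beta}\hat\ell_k^2 .
\]
Using $\sum_kw_k\hat r_k=1$, $r-\phi_\lambda(r)\le r^2/\lambda$ and $\hat\ell_k\le\hat r_k$, we obtain
\[
\zeta_t\le\frac1\lambda\sum_kw_k\hat r_k^2+\frac{a^\beta}{2\lambda}\sum_kw_k^{1+\beta}\hat r_k^2 .
\]
Put $z_k=w_k\EE_w[r_{kw}^2]=w_k\EE_k[r_{kw}]\in[0,1]$. Then $\sum_kz_k\le\min\{S,|A|\}\le a$. By H\"older's inequality,
\[
\sum_kw_k^\beta z_k\le\Big(\sum_kz_k^{1/(1-\beta)}\Big)^{1-\beta}\le a^{1-\beta}.
\]
It follows that $\EE^t\zeta_t\le(1+\xi)^2\frac{3a}{2\lambda}\le\frac{2a}\lambda=\frac\epsilon8$. Since $e^\zeta\le1+2\zeta$ on $[0,1]$, we get $\EE^te^{\zeta_t}\le e^{\epsilon/4}$. Markov's inequality bounds the probability of an abort by $e^{-n\epsilon/4}\le e^{-48u/\epsilon}$.
\end{proof}

\subsection{A single stage}

\begin{lemma}\label{lem:stage}
Consider a stage with parameters $h$ and $\epsilon$. Let
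\[
G_1=4\kappa_\xi\max\{1,S/h\}\,\frac\epsilon\Delta,\qquad G=\min\left\{G_1,\sqrt{T\epsilon^2/h}\right\},
\]
with $G_1=\infty$ if $\Delta=0$.
\begin{enumerate}
\item[(a)] The cost of the part of the stage that lies in the first $T$ rounds is at most
\[
C\,\frac h\epsilon\Big(u_0\big(1+\xi/\epsilon\big)+\log_+G\Big).
\]
\item[(b)] If $\epsilon\le\Delta/32$, the stage is followed by another stage of the same epoch with probability at most $1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Selection.} By Lemma~\ref{lem:probe}(a), the selection probe costs at most $192hu_0(2\epsilon+\xi)/\epsilon^2$. It cannot return \textsc{cleared}, because $b=1$. Unless it aborts, it therefore lasts exactly $n$ rounds. The candidate comes from a uniformly random one of them, so
\begin{equation}\label{eq:cand}
\EE\big[\Delta_c\,\mathbf 1\{\text{the selection does not abort}\}\big]\le2\epsilon+\xi .
\end{equation}

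\noindent{\bf One cycle.} Fix $c$ and suppose cycle $i$ starts. We have $m_i\sigma_i/\lambda_i=12u_i$ and $2m_i\sigma_i^2\ge24u_i$. By Hoeffding's inequality, each of the events $\pm(b_i-L_c)\ge\sigma_i$ has probability at most $e^{-24u_i}$. Moreover,
\[
\EE(b_i-L_c-\sigma_i)_+\le\int_{\sigma_i}^\infty e^{-2m_iy^2}dy\le\frac{e^{-2m_i\sigma_i^2}}{4m_i\sigma_i}\le\epsilon e^{-24u_i}.
\]
Let $a_i=\min\{h,|A_i|\}$. The audit has length parameter $192a_iu_i/\epsilon^2\le16m_i$. Also $(b_i-L_1)_+\le\Delta_c+\epsilon+(b_i-L_c-\sigma_i)_+$. By Lemma~\ref{lem:probe}(b), the audit costs at most
\begin{equation}\label{eq:audit}
16m_i\Delta_c+\frac{192u_i}\epsilon\left(5\,\EE a_i+he^{-24u_i}\right).
\end{equation}
In particular, the whole cycle costs at most $m_i(17\Delta_c+96\epsilon)$.

\noindent{\bf Case 1: $c\neq1$ or $\Delta=0$.} There is an expert $k\ne c$ with $L_k+\xi\le L_c$. Indeed, take $k=1$ if $c\neq1$, and $k=2$ otherwise. By Lemma~\ref{lem:conc}(a) and Hoeffding's inequality, with probability at least $1-2e^{-12u_i}$ we have both
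\[
\hat L_k(m_i)/m_i<L_k+\xi+\sigma_i\qquad\text{and}\qquad b_i>L_c-\sigma_i .
\]
In that event, $k\in A_i$ and $b_i\ge L_k+\xi-\epsilon$, so Lemma~\ref{lem:probe}(c) applies to the audit. Cycle $i$ is thus followed by cycle $i+1$ with probability at most $3e^{-12u_i}$. We have $m_0=12hu_0/\epsilon^2$ and $m_{i+1}\le24hu_i16^{u_i}/\epsilon^2$. All the cycles together therefore cost at most
\[
(17\Delta_c+96\epsilon)\,\frac h{\epsilon^2}\Big(12u_0+72\sum_{i\ge0}u_i(16e^{-12})^{u_i}\Big)\le C\,\frac{hu_0}{\epsilon^2}(\Delta_c+\epsilon).
\]
Averaging over $c$ with \eqref{eq:cand}, this case contributes at most $Chu_0(\epsilon+\xi)/\epsilon^2$.

\noindent{\bf Case 2: $c=1$ and $\Delta>0$.} Only the audits have positive cost. We split them into three groups.

If $g_i>\sqrt{T\epsilon^2/h}$, then $m_i>T$, and audit $i$ lies beyond the horizon.

If $g_i\ge G_1$, then $\lambda_i/2\ge\kappa_\xi S/\Delta$ and $4\sigma_i\le\Delta/\kappa_\xi$. As $L_k(\cdot)$ is nondecreasing, $L_k(\lambda_i/2)-\xi\ge L_1+4\sigma_i$ for every $k\ne1$. So $k\in A_i$ requires
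\[
b_i\ge L_1+\sigma_i\qquad\text{or}\qquad\hat L_k(m_i)/m_i\le L_k(\lambda_i/2)-\xi-\sigma_i .
\]
By Hoeffding's inequality, Lemma~\ref{lem:conc}(b) and $N\le he^{u_i}$, we get $\EE a_i\le2Ne^{-12u_i}\le2he^{-11u_i}$. By \eqref{eq:audit}, these audits cost at most $C(h/\epsilon)\sum_iu_ie^{-11u_i}\le Ch/\epsilon$ in total.

Every remaining audit has $g_i\le G$, that is, $u_i\le u_0+\log_2G$. By \eqref{eq:audit}, it costs at most $Chu_i/\epsilon$. Since the $u_i$ double, these audits cost at most $C(h/\epsilon)(u_0+\log_+G)$ in total. This proves (a).

\noindent{\bf Proof of (b).} By \eqref{eq:cand}, a candidate $c\ne1$ is selected with probability at most $(2\epsilon+\xi)/\Delta\le3/32$. Suppose $c=1$. If $b_i<L_1+\sigma_i$, then $L_k\ge b_i+4\epsilon$ for all $k\in A_i$. By Lemma~\ref{lem:probe}(d), the probability that some audit returns \textsc{open} is at most $\sum_i2e^{-12u_i}\le1/32$. Adding the two probabilities gives $1/8$.
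\end{proof}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:empirical}}

\begin{proof}
{\bf Epochs.} In an epoch with $h\ge S$, apply Lemma~\ref{lem:probe}(e) and a union bound over all possible probes. The probability of an abort is at most $2\sum_{i,j\ge0}\exp(-96\cdot2^{i+j})<1/4$. Let $h_0<2S$ be the least power of two with $h_0\ge S$. Epoch $2^lh_0$ then starts with probability at most $4^{-l}$. Summing geometric series on both sides of $h_0$, we obtain, for $\omega\in\{1/2,1\}$,
\begin{equation}\label{eq:epochs}
\sum_h\PP(\text{epoch $h$ starts})\,\Big(h\big(1+\log_+(S/h)\big)\Big)^\omega\le CS^\omega .
\end{equation}
We also have
\begin{equation}\label{eq:u0}
u_0\le3+\log(N/S)+\log_+(S/h).
\end{equation}

\noindent{\bf Gap-dependent bound.} Put
\[
K=\min\big\{\kappa_\xi,\max\{1,T\Delta^2/S\}\big\},\qquad B=1+\log(N/S)+\log K .
\]
Let $j_0$ be the least $j$ with $2^{-j}\le\Delta/32$, so that $32/\Delta\le2^{j_0}<64/\Delta$. In stage $j$ of epoch $h$, we have $\xi/\epsilon\le2^{j-j_0+1}$. Writing $\sqrt{T\epsilon^2/h}=\sqrt{T\Delta^2/S}\,\sqrt{S/h}\;\epsilon/\Delta$, we also have
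\[
G\le4K\max\{1,S/h\}\,\epsilon/\Delta\le K\max\{1,S/h\}\,2^{j_0-j}.
\]
Given that the epoch starts, Lemma~\ref{lem:stage}(b) shows that stage $j$ starts with probability at most $8^{-(j-j_0)_+}$. By Lemma~\ref{lem:stage}(a) and \eqref{eq:u0}, the cost of the epoch within the horizon is at most
\[
C\sum_{j\ge0}8^{-(j-j_0)_+}\,h2^j\,(1+2^{j-j_0})\big(B+\log_+(S/h)+(j_0-j)_+\big)\le C\,\frac B\Delta\,h\big(1+\log_+(S/h)\big).
\]
By \eqref{eq:epochs}, $R(T)\le CSB/\Delta$. For $\xi=0$, this is the first claim of Theorem~\ref{thm:upper}. Combined with \eqref{eq:kappa}, it gives \eqref{eq:new} for every $\xi\le\Delta/32$, which also proves Theorem~\ref{thm:empirical}.

\noindent{\bf Gap-free bound.} Let $\xi=0$. We claim that epoch $h$ costs at most $C\sqrt{hu_0T}$ within the horizon. If $hu_0>T$, this holds because the cost is at most $T$. So let $hu_0\le T$.

A stage $j\ge1$ starts by round $T$ only if the first commitment of stage $j-1$ has ended, which requires $3hu_04^j\le T$. Every stage that matters therefore has $x_j:=\sqrt{T/(hu_04^j)}\ge1$. Since $G\le x_j\sqrt{u_0}$, Lemma~\ref{lem:stage}(a) bounds its cost by
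\[
Chu_02^j(1+\log x_j)=C\sqrt{hu_0T}\;\frac{1+\log x_j}{x_j}.
\]
The $x_j$ are geometric and at least $1$, so summing over $j$ proves the claim. Now apply \eqref{eq:u0} and \eqref{eq:epochs} with $\omega=1/2$.
\end{proof}

\section{Proofs of Results in Sections~\ref{sec:lower} and~\ref{sec:infinite}}

We use the following standard facts \cite{book,garivier}. Let $P$ and $P'$ be the laws of the history up to a bounded stopping time $\tau$, for one algorithm, under reward distributions $q$ and $q'$. By the chain rule,
\[
\KL(P\|P')=\EE_P\sum_{t\le\tau}\KL\big(q(\cdot|X_t,V_t)\,\|\,q'(\cdot|X_t,V_t)\big).
\]
For any event $\mathcal E$ determined by this history, the data-processing and Bretagnolle--Huber inequalities state that
\[
\KL(P\|P')\ge\kl(P(\mathcal E),P'(\mathcal E)),\qquad P(\mathcal E)+P'(\mathcal E^c)\ge\tfrac12e^{-\KL(P\|P')}.
\]
Here $\kl$ is the divergence between Bernoulli laws, and $\kl(y,y')\le(y-y')^2/(y'(1-y'))$. Let $N_i(t)$ be the number of plays of expert $i$ in the first $t$ rounds.

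\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
{\bf The experts.} In this proof the experts are not ordered by their means. Let $\calv=\{0,1\}^N$ and $\rho=1/s$. Let $\nu$ be the law of $N$ independent Bernoulli$(\rho)$ coordinates. Define
\[
\pi_i(v)=\alpha M^{v_i}\nu(v),\qquad\alpha=\frac s{s+M-1}.
\]
These are probability distributions with $\pi_i\le M\pi_j$. By Proposition~\ref{prop:compare}(a), $S\le\alpha M\le s$.

Under $\pi_i$, the coordinates are independent. Coordinate $i$ has mean $\rho+\theta$, where $\theta=(1-\alpha)(1-\rho)$, and all others have mean $\rho$. Since $M\ge s\ge2$, we have $\alpha\le2/3$ and $\theta\ge1/6$. For $k\ne1$,
\begin{equation}\label{eq:leak}
\pi_1(v_k=1,\,v_1=0)=\alpha\rho(1-\rho)\le1/M.
\end{equation}

\noindent{\bf The rewards.} Let $\delta=\Delta/\theta\le6\Delta\le1/18$. The family consists of the Bernoulli reward distributions with means
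\[
q_i(v)=\tfrac12+\delta v_i\quad(i\in[N]),\qquad q'_k(v)=\tfrac12+\delta v_1+4\delta v_k(1-v_1)\quad(k\ne1).
\]
All these means lie in $[1/2,3/4]$. Under $q_i$, expert $i$ beats every other expert by exactly $\delta\theta=\Delta$.

Under $q_k'$, put $\mu_0=\frac12+\delta\rho+4\delta\rho(1-\rho)$. Expert $k$ has mean $\mu_0+4\Delta(1-\rho)\ge\mu_0+2\Delta$. Expert $1$ has mean at most $\mu_0+\Delta$, and every other expert has mean $\mu_0$. So $k$ is best, with gap at least $\Delta$.

Fix an algorithm. Let $\mathcal R$ be its largest regret over the family at horizon $T$, and put $x=\Delta\mathcal R/s$. Regret is nondecreasing in time, so $\mathcal R$ also bounds the regret at every $t\le T$. Let $P_i$ and $P_k'$ be the laws of the history under $q_i$ and $q_k'$. Let $P_0$ be its law when all rewards are Bernoulli$(1/2)$.

\noindent{\bf Step 1: $x\ge c_0\log(eN/s)$.} Let $t=\lfloor24\mathcal R/\Delta\rfloor+1$. If $t>T$, then $x\ge T\Delta^2/(24s)\ge\log(eN/s)/24$. So assume $t\le T$.

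Let $\mathcal E_i=\{N_i(t)\ge3t/(2s)\}$. At most $2s/3$ of these events occur together, so some $i$ has $P_0(\mathcal E_i)\le2s/(3N)$. Fix this $i$. Outside $\mathcal E_i$, more than $t/4$ rounds use other experts. Markov's inequality gives $P_i(\mathcal E_i^c)\le4\mathcal R/(\Delta t)\le1/6$.

Stop the process at round $t$, or earlier if expert $i$ has been played $\lceil3t/(2s)\rceil$ times. The stopped history determines $\mathcal E_i$. Every other expert produces $v_i=1$ with probability $1/s$. The expected number of rounds with $v_i=1$ up to the stop is therefore at most $1+5t/(2s)$. Each such round contributes $\kl(\frac12+\delta,\frac12)\le144\Delta^2$ to the divergence, and other rounds contribute nothing. Hence
\[
\kl\Big(\frac56,\frac{2s}{3N}\Big)\le144\Delta^2\Big(1+\frac{5t}{2s}\Big)\le324\Delta^2+8640x\le\frac1{36}+8640x .
\]
Let $f(y)=\kl(\frac56,\frac23e^{-y})$. Pinsker's inequality gives $f(0)\ge1/18$. For $y\ge0$, we have $f'(y)=1-\frac{1/6}{1-(2/3)e^{-y}}\ge\frac12$. The left side of the display is thus at least $\frac1{18}\log(eN/s)$, which proves the claim.

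\noindent{\bf Step 2: $\log(\min\{M,T\Delta^2\}/s)\le C(1+x)$.} Now let $t=\min\{T,\lfloor M/\Delta^2\rfloor\}$. Under $P_1$, the expected number of plays of experts other than $1$ by round $t$ is at most $\mathcal R/\Delta$. Since $N-1\ge s/2$, some $k\neq1$ is played at most $2\mathcal R/(s\Delta)$ times in expectation.

The distributions $q_1$ and $q_k'$ differ only on $\{v_k=1,v_1=0\}$, where their divergence is $\kl(\frac12,\frac12+4\delta)\le3072\Delta^2$. This set has probability at most $1/M$ under expert $1$, by \eqref{eq:leak}. It has probability at most $1/s$ under each expert other than $1$ and $k$. For the histories up to round $t$, it follows that
\[
\KL(P_1\|P_k')\le3072\Delta^2\Big(\frac tM+\frac{\mathcal R}{s\Delta}+\frac{2\mathcal R}{s\Delta}\Big)\le3072(1+3x).
\]
By the Bretagnolle--Huber inequality,
\[
2\mathcal R\ge\frac{t\Delta}2\Big(P_1\big(N_1(t)\le t/2\big)+P_k'\big(N_1(t)>t/2\big)\Big)\ge\frac{t\Delta}4e^{-3072(1+3x)}.
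\]
Since $t\Delta^2\ge\frac12\min\{M,T\Delta^2\}$, we get $\min\{M,T\Delta^2\}/s\le16x\,e^{3072(1+3x)}$. Taking logarithms proves the claim.

Step 1 gives $x\ge c_0$, so the right side in Step 2 is at most $Cx$. Adding the two steps proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
Let $s=\min\{N,M\}$ and $m=\max\{N,M\}$, so that $NM/s^2=m/s$. By \eqref{eq:SD}, we have $S\le s$ and $D\le M$ under either version of the divergence assumption. The function $y\mapsto y(2+\log(NM/y^2))$ is nondecreasing on $(0,s]$. Hence \eqref{eq:new} is at most $C(s/\Delta)(1+\log(m/s))$.

Theorem~\ref{thm:lower}, with this $s$ and $T$ large, gives a lower bound of the same order. Its instances satisfy both versions of the assumption. Finally,
\[
s\log(1+m/s)\le\log\binom{N+M}N\le s\big(1+\log(1+m/s)\big),
\]
and both ends are within constant factors of $s(1+\log(m/s))$.
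\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:compare}(c).

Part (b) is a change of measure in the style of \cite{graves}. Fix $\eta\in(0,1)$. Where $\pi_1(v|x)>0$, let $q'=q$. Elsewhere, let $q'$ return a sample from $q$ with probability $\eta$, and reward $1$ otherwise. The mean of expert $1$ is unchanged, while that of expert $k$ tends to $\bar\mu_k>\mu_1$ as $\eta\to0$. Choose $\eta$ so that expert $1$ has a gap $\Delta'>0$ under $q'$, and let $R'$ denote the regret under $q'$.

Since $q'\ge\eta q$, a round contributes at most $\log(1/\eta)$ to the divergence between the histories. Rounds played with expert $1$ contribute nothing. The total is therefore at most $\log(1/\eta)R(T)/\Delta$. The Bretagnolle--Huber inequality, applied to $\{N_1(T)\le T/2\}$, gives
\[
\frac{R(T)}\Delta+\frac{R'(T)}{\Delta'}\ge\frac T4\exp\Big(-\frac{\log(1/\eta)\,R(T)}\Delta\Big).
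\]
The left side is $\mathcal O(T^\omega)$. Hence $\liminf_TR(T)/\log T\ge(1-\omega)\Delta/\log(1/\eta)>0$.
\end{proof}

\section{Proof of the Result in Section~\ref{sec:episodes}}

\begin{proof}[Proof of Corollary~\ref{cor:episodes}]
With $m$ samples and $\eta\le1$, the multiplicative Chernoff bound gives
\[
\PP\big(|\hat\pi_k(v|x)-\pi_k(v|x)|>\eta\,\pi_k(v|x)\big)\le2e^{-mp_V\eta^2/3}.
\]
Take $\eta=\Delta/96$ and a union bound over $(k,x,v)$. With probability at least $1-1/(ET)$, the hypothesis of Theorem~\ref{thm:empirical} holds in every episode. The failure event contributes at most $1$ to the expected regret. Otherwise, \eqref{eq:new} and the computation in the proof of Corollary~\ref{cor:minimax} bound the regret of each episode by $\frac C\Delta\log\binom{N+M}N$.
\end{proof}

\end{document}
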